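# Exact Fourier analysis of V-cycles of arbitrary depth for Poisson and unconstrained elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing factors are routinely used to predict how fast a multigrid V-cycle converges. We compare this prediction with the true spectral radius of the standard finite difference V-cycle on the unit cube, with Dirichlet conditions, rediscretized coarse operators and coarsening by any integer $q\ge2$. First, for relaxations that preserve Fourier modes, we express the characteristic polynomial through a recursion on symbols whose size does not grow with the number of levels. Second, we treat the Poisson equation in every dimension $d\ge2$, with a Jacobi damping parameter not exceeding the optimal one. For one smoothing step and any number of levels, the spectral radius lies between $\mu-O(h^2)$ and the smoothing factor $\mu$. For $\nu\ge2$ steps and at least three grids, it exceeds $\mu^\nu$ by a fixed amount on fine meshes. Third, we treat collective Jacobi relaxation for the unconstrained optimal control system in two dimensions, with regularization parameter $\alpha$. The one-step result persists up to $O((h_0^4/\alpha)^{1/6})$ when the coarsest mesh size satisfies $h_0^4\ll\alpha$. As $\nu\to\infty$, the worst spectral radius over all $\alpha$ and all grid hierarchies is asymptotic to an explicit multiple of $1/\nu$, and the constant is exactly $4/3$ times that of the Poisson equation.

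## 1. Introduction

Multigrid methods are standard solvers for elliptic equations and for the optimality systems of elliptic control problems. Their components are usually selected by local Fourier analysis (LFA) [4, 21, 22]. Let $\Omega=(0,1)^d$. We consider the Poisson equation on $\Omega$ and, for $d=2$ and $\alpha>0$, the control problem

$$
\min_u\ \tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\Omega)},\qquad -\Delta y=f+u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

Multigrid methods with collective relaxation for (1.1) were analyzed in [1, 20]. He and Liu [8] studied collective Jacobi relaxation (CJR) and a mass-based Braess–Sarazin relaxation (BSR), with coarsening by $q=2,3,4$. Their optimal CJR smoothing factors tend to $3/5$, $7/9$ and about $0.864$ as $h^4/\alpha\to0$. They measured V-cycle rates close to these numbers and noted that precise convergence rates are seldom available. A smoothing factor takes no account of the coarse grids. So one would like to know whether it really is the convergence factor of a V-cycle with many levels, and what replaces it when it is not.

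Two kinds of theory address this question. Fourier analysis is exact on rectangles [17, 19], but for $k$ grids it leads to eigenvalue problems of order $q^{d(k-1)}$. These are solved numerically for three or four grids [5, 22, 23]. Variational theory covers any number of levels, but it gives bounds. Examples are the $O(1/\nu)$ bound of Braess and Hackbusch [2], the bound of McCormick [11, 13], and their extensions [3, 10, 12]. The closest work we know is that of Napov and Notay [14, 15]. For Galerkin methods and symmetric positive definite problems, they use Fourier analysis to enclose the V-cycle rate in an interval. We are not aware of an earlier determination of the exact rate of the Jacobi V-cycle at arbitrary depth in two or more dimensions.

In this work we keep the exactness of Fourier analysis and remove the growth in the order of the matrices. Theorem 3.2 gives the characteristic polynomial of the V-cycle through a recursion that is scalar for Jacobi relaxation and CJR, and of order two for exact BSR. For Jacobi relaxation and CJR, with a damping parameter not exceeding the optimal Poisson value, it has the following consequences. Here $\nu$ is the total number of smoothing steps and $\mu$ is the Poisson smoothing factor.

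* The spectrum does not depend on how $\nu$ is divided between pre- and post-smoothing (Corollary 3.3).
* For the Poisson equation and $\nu=1$, the mesh-independent convergence factor is exactly $\mu$, for all $d\ge2$, all $q\ge2$ and any number of levels (Theorem 3.5). With optimal damping it equals
$$\frac{d-\sin^2(\pi/2q)}{d+\sin^2(\pi/2q)}.$$
* For CJR and $\nu=1$, the same holds up to a small error, uniformly in the number of levels, provided the coarsest mesh satisfies $h_0^4\ll\alpha$ (Theorem 3.7).
* For every $\nu\ge2$ and at least three grids, the prediction $\mu^\nu$ is strictly too optimistic once $h$ and $h^4/\alpha$ are small (Theorem 3.8).
* For $d=2$ and $\nu\to\infty$, we find the sharp constant in the $O(1/\nu)$ law. For CJR the supremum is taken over all $\alpha>0$, and it is asymptotically $4/3$ times the Poisson factor (Theorem 3.9). Smoothing analysis does not detect this loss.

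All results concern spectral radii, that is, asymptotic rates. Control constraints are not treated.

The proofs borrow several classical ideas. One step of the recursion is the secular equation of a rank-one modification [7], and its iteration resembles spectral decimation on self-similar graphs [6]. We control the recursion by invariant disks, as is done for continued fractions [9]. The single chain of low frequencies that dominates for large $\nu$ is familiar from simplified analyses of coarse-grid correction [21, 24].

Section 2 describes the cycle and Section 3 contains the analysis. Section 4 evaluates the formulas for $q=2,3,4$, and Section 5 concludes. Appendix A proves the main scalar inequality.

## 2. The optimality system and the V-cycle

Fix integers $d\ge2$, $q\ge2$, $N_0\ge2$ and $J\ge1$. Level $k\in\{0,\dots,J\}$ is the uniform grid of mesh size $h_k=q^{-k}/N_0$, and $h=h_J$. Let $L_k$ be the $(2d+1)$-point negative Laplacian with Dirichlet conditions. We study two choices of the system matrix $A_k$ and its approximation $B_k$.

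**Problem (P).** Here $A_k=L_k$ and $B_k=\operatorname{diag}(L_k)$, which gives Jacobi relaxation.

**Problem (C).** Here $d=2$. Eliminating the control from the optimality conditions of (1.1) gives the matrix $A_k$ below, and $B_k$ defines CJR:

$$
A_k=\begin{bmatrix}L_k&-I/\alpha\\ I&L_k\end{bmatrix},\qquad B_k=\begin{bmatrix}\operatorname{diag}(L_k)&-I/\alpha\\ I&\operatorname{diag}(L_k)\end{bmatrix}.
$$

In the exact BSR scheme of [8], the diagonal blocks of $B_k$ are instead the inverse of the bilinear mass matrix and $L_k$.

Let $P_k$ be $d$-linear interpolation and let $R_k=q^{-d}P_k^T$ be full weighting. Put $S_k=I-\omega B_k^{-1}A_k$ and $\Pi_k=A_{k-1}^{-1}R_kA_k$. The error operator of the V$(\nu_1,\nu_2)$-cycle is defined by

$$
E_0=0,\qquad E_k=S_k^{\nu_2}\big(I-P_k(I-E_{k-1})\Pi_k\big)S_k^{\nu_1}. \tag{2.1}
$$

We write $\nu=\nu_1+\nu_2\ge1$ and denote the spectral radius by $\rho$. For (P) and (C) we always use the notation and assumption

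$$
\xi=\sin^2\frac{\pi}{2q},\qquad 0<\omega\le\omega_*:=\frac d{d+\xi},\qquad m=\frac{2\omega}d,\qquad \eta=m\xi,\qquad \mu=1-\eta. \tag{2.2}
$$

Then $\mu$ is the Jacobi smoothing factor for (P), and $\omega_*$ is the parameter that minimizes it. We will often use

$$
m(d+\xi)\le2,\qquad m<1,\qquad \xi\le\tfrac12,\qquad 2\le q^2\xi\le\pi^2/4 .
$$

The matrix $\left[\begin{smallmatrix}0&-1/\alpha\\1&0\end{smallmatrix}\right]$ has eigenvalues $\pm\mathrm i/\sqrt\alpha$. Diagonalizing it splits the CJR cycle into the two complex conjugate Jacobi cycles for $L_k\pm\mathrm i\alpha^{-1/2}I$. We therefore regard (C) as the scalar problem with the plus sign. We put

$$
\gamma_k=\frac{h_k^2}{4\sqrt\alpha}\ \text{ for (C)},\qquad \gamma_k=0\ \text{ for (P)}.
$$

## 3. Multilevel Fourier analysis of the V-cycle

### 3.1. Fourier symbols

The frequencies of level $k$ form the set $\Theta_k=\{\pi h_k,2\pi h_k,\dots,\pi-\pi h_k\}^d$. We regard the sets $\Theta_k$ as disjoint. The modes $\varphi_\theta(\boldsymbol n h_k)=\prod_i\sin(n_i\theta_i)$, $\theta\in\Theta_k$, form an orthogonal basis. We call the numbers $x_i=\sin^2(\theta_i/2)$ the *coordinates* of $\theta$ and set $\tau(\theta)=\sum_ix_i$. Then $L_k\varphi_\theta=4h_k^{-2}\tau(\theta)\varphi_\theta$.

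A coordinate is *low* if it is smaller than $\xi$, and *high* otherwise. A frequency on a level $k\ge1$ is low if all its coordinates are low, and high otherwise.

Let $T$ be the polynomial of degree $q$ with $T(\sin^2t)=\sin^2(qt)$, and write $T(x)=q^2xF(x)$. Their zeros give

$$
F(x)=\prod_{j=1}^{q-1}\Big(1-\frac{x}{\sin^2(j\pi/q)}\Big),\qquad 1-T(x)=\prod_{j=1}^{q}\Big(1-\frac{x}{\sin^2((2j-1)\pi/2q)}\Big). \tag{3.1}
$$

All denominators lie in $[\xi,1]$. We put $\kappa=-F'(0)=(q^2-1)/3$. By (3.1), $F$ decreases on $[0,\xi]$ and satisfies $F(x)\ge1-\kappa x$ there.

**Lemma 3.1.** *For $0<b<1$ the equation $T(X)=b$ has $q$ distinct roots in $(0,1)$. One is smaller than $\xi$ and the others are larger. Moreover,*

$$
\sum_{T(X)=b}F(X)=1,\qquad \sum_{T(X)=b}\frac1{X-\xi}=0. \tag{3.2}
$$

*Proof.* Write $b=\sin^2(\phi/2)$ with $0<\phi<\pi$. The roots are the numbers $\sin^2(\vartheta/2)$ with $q\vartheta\equiv\pm\phi \pmod{2\pi}$. There is one such $\vartheta$ in each interval $(j\pi/q,(j+1)\pi/q)$, $0\le j<q$. Evaluate the identity $\sum_X(x-X)^{-1}=T'(x)/(T(x)-b)$ at $x=0$ and at $x=\xi$. Since $F(X)=b/(q^2X)$, $T'(0)=q^2$ and $T'(\xi)=0$, we obtain (3.2). ∎

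We call $\theta\in\Theta_k$ a *child* of $\phi\in\Theta_{k-1}$ if $q\theta_i\equiv\pm\phi_i\pmod{2\pi}$ for all $i$. Each $\phi$ has $q^d$ children. Exactly one of them, $\theta_0=\phi/q$, is low. A sum over the high children is written $\sum'$.

A frequency on a level $k\ge1$ has no parent exactly when $q\theta_i\in\pi\mathbb Z$ for some $i$. We call it an *orphan*. Orphans are high.

Put $F_\theta=\prod_iF(x_i)$. The one-dimensional restriction stencil $(q-|l|)/q^2$, $|l|<q$, has symbol $F$. Together with $P_k=q^dR_k^T$, this gives

$$
R_k\varphi_\theta=\pm F_\theta\,\varphi_\phi,\qquad P_k\varphi_\phi=\sum_{\theta\text{ child of }\phi}\pm F_\theta\,\varphi_\theta, \tag{3.3}
$$

with the same signs in both formulas. For an orphan, $R_k\varphi_\theta=0$.

In problems (P) and (C), the symbol of $S_k$ is

$$
s(\theta)=1-m\,\frac{\tau(\theta)+\mathrm i\gamma_k}{1+\mathrm i\gamma_k},\qquad\text{and we set }\sigma(\theta)=s(\theta)^\nu .
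$$

Thus the mode of an orphan $\theta\in\Theta_k$ is an eigenvector of $E_k$ with eigenvalue $\sigma(\theta)$. For high $\theta$ we have $|s(\theta)|\le\mu$. For $d=2$ and low $\theta$ we have $|s(\theta)|\le1-\omega\tau(\theta)$. In problem (C), both bounds follow from $|s|\le\max\{|1-\omega\tau|,1-\omega\}$.

Let $\theta$ have parent $\phi$, with coordinates $b_i=T(x_i)$. The diagonal entry of $P_k\Pi_k$ at $\theta$ is

$$
w(\theta)=F_\theta^2\,\frac{q^2(\tau(\theta)+\mathrm i\gamma_k)}{\tau(\phi)+\mathrm i\gamma_{k-1}}
=F_\theta\,\frac{\sum_ib_i\prod_{l\ne i}F(x_l)+\mathrm i\gamma_{k-1}F_\theta}{\sum_ib_i+\mathrm i\gamma_{k-1}}. \tag{3.4}
$$

By (3.2), every $F(x_l)$ lies in $(0,1)$, and

$$
0<|w(\theta)|\le F_\theta,\qquad {\sum}'F_\theta=1-F_{\theta_0}\le\kappa\tau(\theta_0). \tag{3.5}
$$

To compare (C) with (P), let a superscript $\mathrm P$ denote the value for $\gamma=0$. Then

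$$
|s-s^{\mathrm P}|\le\gamma_k,\qquad |w-w^{\mathrm P}|=\frac{\gamma_{k-1}(w^{\mathrm P}-F_\theta^2)}{|\tau(\phi)+\mathrm i\gamma_{k-1}|}\le\kappa\gamma_{k-1}. \tag{3.6}
$$

Here we used $0\le w^{\mathrm P}-F_\theta^2\le F_\theta(1-F_\theta)\le1-F_{\theta_0}\le\kappa\tau(\phi)$.

### 3.2. The characteristic polynomial

The next theorem applies to systems with any number $n$ of unknowns per grid point. In particular, it covers exact BSR.

**Theorem 3.2.** *Suppose that $A_k$ is invertible, and that $A_k$ and $S_k$ act on each space $\varphi_\theta\mathbb C^n$ as $n\times n$ matrices $\widetilde A(\theta)$ and $\widetilde S(\theta)$. Set $Z(\theta)=zI$ for $\theta\in\Theta_J$. For $k=J,\dots,1$, $\theta\in\Theta_k$ and $\phi\in\Theta_{k-1}$, define*

$$
\begin{aligned}
Y(\theta)&=\widetilde S(\theta)^{\nu_1}Z(\theta)\widetilde S(\theta)^{\nu_2},\\
G(\phi)&=\sum_{\theta\text{ child of }\phi}F_\theta^2\,\widetilde A(\phi)^{-1}\widetilde A(\theta)\,(I-Y(\theta))^{-1}Y(\theta),\\
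Z(\phi)&=(I+G(\phi))^{-1}G(\phi).
\end{aligned}
$$

*Then, as rational functions of $z$,*

$$
\det(I-zE_J)=\prod_{k=1}^J\Big[\prod_{\theta\in\Theta_k}\det(I-Y(\theta))\prod_{\phi\in\Theta_{k-1}}\det(I+G(\phi))\Big].
$$

The point is that eliminating a level leaves an eigenvalue problem of the same form, with a spectral parameter that depends on the frequency. One evaluation of the product takes work proportional to the number of grid points.

*Proof.* Let $Z$ be any operator on level $k$ that is block diagonal in the modes. Put $Y=S_k^{\nu_1}ZS_k^{\nu_2}$ and $G=\Pi_k(I-Y)^{-1}YP_k$. By (3.3), $G$ is block diagonal, with the blocks stated in the theorem. Two applications of $\det(I+XX')=\det(I+X'X)$ give

$$
\begin{aligned}
\det(I-ZE_k)&=\det\big(I-Y+YP_k(I-E_{k-1})\Pi_k\big)\\
&=\det(I-Y)\det\big(I+G(I-E_{k-1})\big)\\
&=\det(I-Y)\det(I+G)\det(I-Z'E_{k-1}),
\end{aligned} \tag{3.7}
$$

where $Z'=(I+G)^{-1}G$. This holds whenever the two inverses exist. For small $|z|$ they exist on all levels, because $Y$, $G$ and $Z'$ are $O(|z|)$. Iterating (3.7) down to $E_0=0$ proves the identity near $z=0$, and hence as an identity of rational functions. ∎

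**Corollary 3.3.** *For (P) and (C), the characteristic polynomial of $E_J$ depends on $\nu_1$ and $\nu_2$ only through $\nu_1+\nu_2$.*

*Proof.* In the scalar case $Y(\theta)=Z(\theta)\sigma(\theta)$. ∎

We will locate the spectrum with the following lemma. We write $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$.

**Lemma 3.4.** *Consider (P) or (C). Assign to each frequency $\theta$ on each level a set $D(\theta)\subset\mathbb C$ with $0\in D(\theta)$ and $1\notin D(\theta)$. Assume the following.*

*(i) $\sigma(\theta)\in D(\theta)$ for every high $\theta$.*

*(ii) Let $\phi\in\Theta_{k-1}$, $1\le k\le J$, and choose any $\Lambda(\theta)\in\widehat{\mathbb C}\setminus D(\theta)$ at its high children. Put*

$$
H={\sum}'\frac{w(\theta)\sigma(\theta)}{\Lambda(\theta)-\sigma(\theta)},\qquad U(\lambda)=\frac1{1-\lambda}+H,\qquad M(\lambda)=\sigma(\theta_0)\Big(1-\frac{w(\theta_0)}{U(\lambda)}\Big). \tag{3.8}
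$$

*Then $U(\lambda)\ne0$ and $M(\lambda)\in D(\theta_0)$ for all $\lambda\in D(\phi)$.*

*Under these assumptions, the spectrum of $E_J$ is contained in $\bigcup_{\theta\in\Theta_J}D(\theta)$.*

*Proof.* Call a diagonal operator $Z$ on level $k$ *admissible* if $\Lambda(\theta):=1/Z(\theta)\notin D(\theta)$ for all $\theta\in\Theta_k$. We show by induction that $\det(I-ZE_k)\ne0$ for admissible $Z$. The lemma then follows by taking $Z=\lambda^{-1}I$ on level $J$. The case $k=0$ is trivial.

Let $k\ge1$ and consider (3.7). By (i), the factors $1-Z(\theta)\sigma(\theta)$ with $\theta$ high are nonzero. We group the remaining factors of $\det(I-Y)\det(I+G)$ as

$$
\Delta(\phi)=\big(1-Z(\theta_0)\sigma(\theta_0)\big)\big(1+G(\phi)\big),\qquad G(\phi)=H+\frac{w(\theta_0)\sigma(\theta_0)}{\Lambda(\theta_0)-\sigma(\theta_0)}.
$$

Suppose first that $\Lambda(\theta_0)\ne\sigma(\theta_0)$. If $1+(1-\lambda)G(\phi)=0$ for some $\lambda\in D(\phi)$, then the last fraction equals $-U(\lambda)\ne0$. This gives $\Lambda(\theta_0)=M(\lambda)\in D(\theta_0)$, a contradiction. Taking $\lambda=0$ shows that $\Delta(\phi)\ne0$. Taking all $\lambda\in D(\phi)$ shows that $1/Z'(\phi)=1+1/G(\phi)\notin D(\phi)$.

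If $\Lambda(\theta_0)=\sigma(\theta_0)$, we pass to the limit in (3.7) from nearby values of $Z(\theta_0)$. In the limit, $\Delta(\phi)=w(\theta_0)\ne0$ and $1/Z'(\phi)=1\notin D(\phi)$.

Thus all $\Delta(\phi)$ are nonzero and $Z'$ is admissible, which completes the induction. ∎

### 3.3. One Jacobi step for the Poisson equation

**Theorem 3.5.** *Consider (P) with $d\ge2$, $q\ge2$, $0<\omega\le\omega_*$ and $\nu=1$. For every $N_0\ge2$ and $J\ge1$,*

$$
\mu-m(d-1)\sin^2\frac{\pi h}2\ \le\ \rho(E_J)\ \le\ \mu .
$$

We apply Lemma 3.4 with disks that depend on the frequency. Define

$$
\zeta(\theta)=1-\prod_{i}(1-x_i),\qquad r(\theta)=1-\eta\,\frac{\tau(\theta)}{\zeta(\theta)},
$$

and let $D(\theta)$ be the closed disk with diameter $[-\mu,r(\theta)]$. Since $\max_ix_i\le\zeta\le\tau\le d\max_ix_i$ and $\tau<d$, we have

$$
0<1-\eta d\le r\le\mu,\qquad r-s=m\tau\,\frac{\zeta-\xi}{\zeta},\qquad \mu+s\ge m(d-\tau)>0. \tag{3.9}
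$$

Hence $0\in D(\theta)$, $1\notin D(\theta)$, and condition (i) holds.

For a high child we have $\zeta>\xi$, so $s$ is an interior point of $D(\theta)$. The map $\Lambda\mapsto s/(\Lambda-s)$ has real coefficients. It therefore sends $\widehat{\mathbb C}\setminus D(\theta)$ into the closed disk with diameter $[-g^-,g^+]$, where

$$
(g^-,g^+)=\Big(\frac s{\mu+s},\ \frac s{r-s}\Big)\ \text{ if }s\ge0,\qquad
(g^-,g^+)=\Big(\frac{|s|}{r+|s|},\ \frac{|s|}{\mu-|s|}\Big)\ \text{ if }s<0 .
$$

A subscript $0$ on $s$, $r$ or $w$ denotes the value at the low child $\theta_0$. All weights $w$ are positive. Also $0<s_0<1$, because $\tau(\theta_0)<d/2$.

**Lemma 3.6.** *In the setting of Theorem 3.5, every $\phi\in\Theta_{k-1}$, $1\le k\le J$, satisfies*

$$
{\sum}'wg^-\le\frac{1-F_{\theta_0}}{1+\mu}. \tag{3.10}
$$

*If $\zeta(\theta_0)<\xi$, then also*

$$
\frac1{1-r(\phi)}+{\sum}'wg^+\le\frac{w_0s_0}{s_0-r_0}. \tag{3.11}
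$$

*Proof.* By (3.5), inequality (3.10) follows if $wg^-\le F_\theta/(1+\mu)$ for each high child. There are three cases.

* If $s\ge0$, then $g^-\le1/(1+\mu)$ and $w\le F_\theta$.
* Let $s<0$ and let $\theta$ have at least two high coordinates. Each product $\prod_{l\ne i}F(x_l)$ in (3.4) contains a factor $F(x_l)\le1/(q^2\xi)\le1/2$. So $w\le F_\theta/2$, while $g^-<1$.
* Let $s<0$ and let $\theta$ have exactly one high coordinate. Then $\tau\le1+(d-1)\xi$, and (3.9) gives
$$r-|s|\ge2-m\big(1+(2d-1)\xi\big)\ge2-m(d+\xi)\ge0 .$$
So $g^-\le1/2$, while $w\le F_\theta$.

Inequality (3.11) is more delicate, because it becomes an equality on the coordinate axes. It is proved in Appendix A. ∎

*Proof of Theorem 3.5.* The lower bound is the eigenvalue of the orphan $(\pi/q,\pi h,\dots,\pi h)$.

For the upper bound we verify condition (ii). A sum of disks centered on the real axis is again such a disk. Hence, for $\lambda\in D(\phi)$, the number $U(\lambda)$ lies in the disk with diameter $[U_-,U_+]$, where

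$$
U_-=\frac1{1+\mu}-{\sum}'wg^-,\qquad U_+=\frac1{1-r(\phi)}+{\sum}'wg^+ .
$$

By (3.10),

$$
\operatorname{Re}U(\lambda)\ge U_-\ge\frac{F_{\theta_0}}{1+\mu}\ge\frac{w_0}{1+\mu}>0. \tag{3.12}
$$

Consequently $M(\lambda)$ lies in the disk with diameter $[s_0(1-w_0/U_-),\ s_0(1-w_0/U_+)]$. By (3.12), the left endpoint is at least $-\mu s_0\ge-\mu$.

The right endpoint is at most $r_0$. If $\zeta(\theta_0)\ge\xi$, this follows from $s_0\le r_0$. Otherwise it is equivalent to (3.11). Thus $M(\lambda)\in D(\theta_0)$. All the disks lie in $\{|\lambda|\le\mu\}$, so Lemma 3.4 finishes the proof. ∎

### 3.4. One CJR step for the control problem

The perturbations (3.6) are summable over the levels. This allows us to carry Theorem 3.5 over to (C), uniformly in the depth.

**Theorem 3.7.** *Consider (C) with $0<\omega\le\omega_*$ and $\nu=1$. There is a constant $C$, depending only on $q$ and $\omega$, such that if $\gamma_0=h_0^2/(4\sqrt\alpha)\le1/C$, then*

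$$
|\rho(E_J)-\mu|\le C\big(h^2+\gamma_0^{1/3}\big)\qquad\text{for all }J\ge1 .
$$

*Proof.* Constants in this proof depend only on $q$ and $\omega$. The lower bound follows from the same orphan as before and (3.6).

Let $D(\theta)$ be the disks of Section 3.3. Fix $\phi\in\Theta_{k-1}$ and values $\Lambda(\theta)\notin D(\theta)$ at its high children. Let $H^{\mathrm P},U^{\mathrm P},M^{\mathrm P}$ be the quantities (3.8) for (P). We have shown that $M^{\mathrm P}(D(\phi))\subset D(\theta_0)$.

By (3.12) and $F_{\theta_0}\ge F(\xi)^2$, there are constants $c,\epsilon_1>0$ such that $|U^{\mathrm P}(\lambda)|\ge c$ and $|1-\lambda|\ge c$ on the $\epsilon_1$-neighborhood of $D(\phi)$. We claim that on this neighborhood

$$
\Big|\frac{dM^{\mathrm P}}{d\lambda}\Big|\le\big|1+(1-\lambda)H^{\mathrm P}\big|^{-2}\le1+C_1\tau(\theta_0). \tag{3.13}
$$

The middle term is at most $c^{-4}$. It therefore suffices to prove $|H^{\mathrm P}|\le C\tau(\theta_0)$ when $\tau(\theta_0)\le\xi/2$. In that case, use (3.5), (3.10), (3.11) and $\zeta(\phi)/\tau(\phi)\ge1-\tau(\phi)\ge1-q^2\tau(\theta_0)$ to get

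$$
|H^{\mathrm P}|\le{\sum}'w^{\mathrm P}(g^-+g^+)\le\kappa\tau(\theta_0)+\frac1{\eta-m\tau(\theta_0)}-\frac{1-q^2\tau(\theta_0)}\eta\le C\tau(\theta_0).
$$

Now put $\epsilon=\gamma_0^{1/3}$, and suppose that each $\Lambda(\theta)$ has distance greater than $\epsilon$ from $D(\theta)$. For small $\gamma_0$, (3.6) gives $|H-H^{\mathrm P}|\le C\gamma_{k-1}\epsilon^{-2}\le C\epsilon$. On the same neighborhood we then have

$$
|U|\ge c/2,\qquad |M-M^{\mathrm P}|\le C_2\gamma_{k-1}\epsilon^{-2}. \tag{3.14}
$$

Set $\delta(\theta)=\epsilon$ if $\theta$ is high or lies on level $0$. For a low $\theta_0\in\Theta_k$ with parent $\phi$, set

$$
\delta(\theta_0)=(1+C_1\tau(\theta_0))\,\delta(\phi)+C_2\gamma_{k-1}\epsilon^{-2}.
$$

Along any chain $\phi/q,\phi/q^2,\dots$ the sum of the values of $\tau$ is bounded, and $\sum_k\gamma_k\le2\gamma_0$. Hence $\delta\le C\epsilon$ everywhere. This is less than $\epsilon_1$ when $\gamma_0$ is small.

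By (3.6), (3.13) and (3.14), the closed $\delta(\theta)$-neighborhoods of the disks $D(\theta)$ satisfy the hypotheses of Lemma 3.4 for (C). Therefore $\rho(E_J)\le\mu+C\epsilon$. ∎

### 3.5. Two or more smoothing steps

The exactness of the smoothing factor is special to $\nu=1$.

**Theorem 3.8.** *Let $\nu\ge2$ and $0<\omega\le\omega_*$. Put $\sigma_X=(1-mX)^\nu$ and $X_0=\sin^2(\pi/2q^2)$. The function*

$$
\Psi(\lambda)=\frac1{1-\mu^\nu}+\sum_{T(X)=\xi}\frac{F(X)\,\sigma_X}{\lambda-\sigma_X}
$$

*has exactly one zero $\lambda_\nu$ in $(\mu^\nu,\sigma_{X_0})$. Consider (P) or (C), along any sequence of problems with $J\ge2$, $h\to0$ and $\gamma_J\to0$. Then $E_J$ has an eigenvalue that tends to $\lambda_\nu$. In particular, $\liminf\rho(E_J)\ge\lambda_\nu>\mu^\nu$.*

*Proof.* The only root of $T(X)=\xi$ below $\xi$ is $X_0$, and $0<\sigma_X<\mu^\nu$ for the other roots. So $\Psi$ decreases strictly on $[\mu^\nu,\sigma_{X_0})$ and tends to $-\infty$ at the right end. It remains to show that $\Psi(\mu^\nu)>0$. Put

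$$
\chi(s)=\frac{\sum_{j=0}^{\nu-1}s^j}{\sum_{j=0}^{\nu-1}\mu^{\nu-1-j}s^j}.
$$

The number $1/\chi(s)$ is the mean of the strictly increasing sequence $\mu^{\nu-1-j}$ with weights $s^j$. For $\nu\ge2$ this mean increases strictly with $s>0$. Hence $\chi(1-mX)$ increases strictly with $X$. The two identities (3.2) give

$$
\frac{1-\mu^\nu}{\mu^\nu}\,\Psi(\mu^\nu)=\sum_XF(X)\frac{1-\sigma_X}{\mu^\nu-\sigma_X}
=\frac{\xi}{q^2}\sum_X\frac{\chi(1-mX)-\chi(1-m\xi)}{X-\xi}>0 .
$$

Next take the orphan $\phi=(\pi/q,\pi h_{J-1},\dots,\pi h_{J-1})\in\Theta_{J-1}$. Its mode is an eigenvector of $E_{J-1}$, so the modes of its children span an invariant subspace of $E_J$. By the calculation in (3.7), the characteristic polynomial on this subspace is

$$
(1-\sigma(\phi))\,\Psi_h(\lambda)\prod_\theta(\lambda-\sigma(\theta)),\qquad
\Psi_h(\lambda)=\frac1{1-\sigma(\phi)}+\sum_\theta\frac{w(\theta)\sigma(\theta)}{\lambda-\sigma(\theta)},
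$$

where $\theta$ runs over all children of $\phi$.

We pass to the limit using (3.4) and (3.6). First, $\sigma(\phi)\to\mu^\nu$. If a child has first coordinate $X$ and all its other coordinates are low, then $w\to F(X)$ and $\sigma\to\sigma_X$. Every other child has $w\to0$ and $|\sigma|\le\mu^\nu$. Thus $\Psi_h\to\Psi$ uniformly on a complex neighborhood of $\lambda_\nu$. Hurwitz's theorem gives the required eigenvalue. ∎

### 3.6. Many smoothing steps

Let $d=2$ and fix $q$ and $\omega$. Let $\varrho_{\mathrm P}(\nu)$ be the supremum of $\rho(E_J)$ for (P) over all $N_0$ and $J$. Let $\varrho_{\mathrm C}(\nu)$ be the supremum for (C) over all $N_0$, $J$ and $\alpha>0$. Define

$$
\Phi_q=(1-q^{-2})\max_{t>0}\sum_{j\in\mathbb Z}q^{2j}t\,e^{-q^{2j}t}.
$$

**Theorem 3.9.** *For $d=2$, $q\ge2$ and $0<\omega\le\omega_*$,*

$$
\lim_{\nu\to\infty}\nu\varrho_{\mathrm P}(\nu)=\frac{q^2-1}{2\omega}\,\Phi_q,\qquad
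\lim_{\nu\to\infty}\nu\varrho_{\mathrm C}(\nu)=\frac{2(q^2-1)}{3\omega}\,\Phi_q .
$$

*If the suprema are restricted to two-grid methods ($J=1$), the same formulas hold with $1/e$ in place of $\Phi_q$.*

No relation between $\alpha$ and the mesh sizes is assumed here. The proof shows that the worst case is approached when $\nu\omega\gamma_J$ is a large multiple of $2\pi$. The errors of consecutive coarse-grid corrections then add up with the same phase.

*Proof.* Put $c=3/2$ for (P) and $c=2$ for (C). We must show that the limit is $c\kappa\Phi_q/\omega$.

*Step 1: the constant.* Define $\psi_0=0$ and $\psi_{n+1}(t)=e^{-t}(t+\psi_n(q^2t))$. With $t'=t/(1-q^{-2})$, these functions increase with $n$ to

$$
\psi(t)=\sum_{j\ge0}q^{2j}t\,e^{-(1+q^2+\dots+q^{2j})t}
=e^{t/(q^2-1)}(1-q^{-2})\sum_{j\ge0}q^{2j}t'e^{-q^{2j}t'} .
$$

The function $t/(e^t-1)$ is decreasing, so induction on $n$ gives $\psi_n(t)\le t/(e^t-1)$. Hence $\psi(q^2t)\le t/(e^t-1)$, which is equivalent to $\psi(t)\ge\psi(q^2t)$. Thus $\psi(q^{-2n}t)$ increases with $n$ to $(1-q^{-2})\sum_{j\in\mathbb Z}q^{2j}t'e^{-q^{2j}t'}$. It follows that $\sup\psi=\Phi_q$. Note also that $\sup\psi_1=1/e$.

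*Step 2: the low weight.* Let $\theta_0$ have coordinates $x_1,x_2$, and put $F_i=F(x_i)$. By (3.4),

$$
1-w(\theta_0)=\frac{b_1(1-F_1F_2^2)+b_2(1-F_1^2F_2)+\mathrm i\gamma_{k-1}(1-F_1^2F_2^2)}{b_1+b_2+\mathrm i\gamma_{k-1}}. \tag{3.15}
$$

The three brackets are nonnegative. They are at most $\kappa(x_1+2x_2)$, $\kappa(2x_1+x_2)$ and $2\kappa(x_1+x_2)$, respectively. Therefore

$$
|1-w(\theta_0)|\le c\kappa\tau(\theta_0). \tag{3.16}
$$

For (P), this also uses $(b_1-b_2)(x_1-x_2)\ge0$.

*Step 3: the upper bound.* Set $\Gamma(\theta)=0$ if $\theta$ is high or lies on level $0$. For a low $\theta_0$ with parent $\phi$, set

$$
\Gamma(\theta_0)=e^{-\nu\omega\tau(\theta_0)}\big(\nu\omega\tau(\theta_0)+\Gamma(\phi)\big).
$$

By induction, $\Gamma\le1$. Put $\beta=\mu^\nu/(\nu^{-2}-\mu^\nu)$, and let $D(\theta)$ be the closed disk about $0$ of radius

$$
\nu^{-2}+\frac{(c+8\beta)\kappa}{\nu\omega}\,\Gamma(\theta).
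$$

For large $\nu$ we have $0<\beta\le1/4$, all radii are less than $1$, and condition (i) of Lemma 3.4 holds.

In condition (ii), (3.5) gives $|H|\le\beta\min\{1,\kappa\tau(\theta_0)\}$. For $|\lambda|<1$ it follows that $U(\lambda)\ne0$ and $|1/U(\lambda)-(1-\lambda)|\le8|H|$. By (3.16),

$$
|M(\lambda)|\le e^{-\nu\omega\tau(\theta_0)}\big((c+8\beta)\kappa\tau(\theta_0)+|\lambda|\big).
$$

So (ii) holds. Since $\beta\to0$, it remains to prove that $\Gamma\le\Phi_q+o(1)$, uniformly in the frequency and the hierarchy.

Let $\theta,q\theta,\dots,q^{n-1}\theta$ be the maximal chain of low frequencies that starts at a low $\theta$. With $t_j=\nu\omega\tau(q^j\theta)$, we have

$$
\Gamma(\theta)=\sum_{j<n}t_je^{-(t_0+\dots+t_j)}.
$$

Put $t=\nu\omega|\theta|^2/4$ and $a=1-\nu^{-1/2}$. As long as $|q^j\theta|^2\le\nu^{-1/2}$, we have $aq^{2j}t\le t_j\le q^{2j}t$. These indices contribute at most $\psi(at)/a\le\Phi_q/a$.

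If $j$ is the first remaining index, the rest of the sum is at most $\Gamma(q^j\theta)\le e^{-t_j}(t_j+1)$. This tends to zero, because $t_j\ge\omega\sqrt\nu/\pi^2$. For $J=1$ we simply have $\Gamma\le1/e$.

*Step 4: the lower bound.* Fix $J$, a number $t>0$ and an integer $l$, with $l=0$ for (P) and $l\ge1$ for (C). For each large $\nu$, choose $\theta=(\vartheta,\vartheta)$ with $\vartheta/\pi$ rational and positive, so that $\nu\omega\vartheta^2/2\to t$. Choose $N_0$ so that $q^J\theta\in\Theta_0$. For (C), choose $\alpha$ so that $\nu\omega\gamma_J=2\pi l$.

For $0\le j<J$, the frequency $q^j\theta\in\Theta_{J-j}$ is low. The formula for $s$ and (3.15) give

$$
\sigma(q^j\theta)\to e^{-q^{2j}t},\qquad \nu\omega\big(1-w(q^j\theta)\big)\to c_l\,\kappa q^{2j}t,\qquad c_l=\frac{3t/2+4\pi\mathrm il}{t+2\pi\mathrm il}. \tag{3.17}
$$

By Corollary 3.3 we may take $\nu_2=0$. Restrict $E_J$ to the invariant subspace spanned by the modes of the $q^{2J}$ descendants of $q^J\theta$ on level $J$. By (3.3)–(3.5), all entries of $P_k$, $\Pi_k$ and $S_k$ in the mode bases have modulus at most $1$.

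On any level, a descendant other than the $q^j\theta$ has an angle of at least $\pi/q^J$. Its $\sigma$ is therefore exponentially small in $\nu$. Replacing all these values by zero changes the restricted matrix by an exponentially small amount. The same is true of its eigenvalues, by Elsner's theorem [18]: for matrices $X,X'$ of order $n$, each eigenvalue of $X'$ lies within $(\|X\|_2+\|X'\|_2)^{1-1/n}\|X-X'\|_2^{1/n}$ of an eigenvalue of $X$.

The modified matrix has at most one nonzero column. The diagonal entry $\ell_0$ of that column is an eigenvalue, and by (2.1) it is given by

$$
\ell_J=0,\qquad \ell_j=\sigma(q^j\theta)\big(1-w(q^j\theta)+w(q^j\theta)\,\ell_{j+1}\big).
$$

By (3.17), $\nu\omega\ell_0\to c_l\kappa\psi_J(t)$. We have $c_0=3/2$, and $c_l\to2$ as $l\to\infty$. Taking the supremum over $l$, $t$ and $J$ proves the lower bounds. Keeping $J=1$ gives the two-grid statement. ∎

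## 4. Numerical values

Table 1 evaluates the formulas of Section 3 for the coarsening factors of [8]. No new multigrid experiments are reported.

**Table 1.** Rounded values for $d=2$ and $\omega=\omega_*$.

| $q$ | $\mu=\varrho_{\mathrm P}(1)$ | $\mu^2$ | $\lambda_2$ | $\Phi_q$ | $e\Phi_q$ | $\lim\nu\varrho_{\mathrm P}$ | $\lim\nu\varrho_{\mathrm C}$ |
|---|---|---|---|---|---|---|---|
| 2 | 0.600 | 0.3600 | 0.3681 | 0.546 | 1.48 | 1.02 | 1.36 |
| 3 | 0.778 | 0.6049 | 0.6066 | 0.442 | 1.20 | 1.99 | 2.65 |
| 4 | 0.864 | 0.7457 | 0.7461 | 0.409 | 1.11 | 3.29 | 4.39 |

The column $e\Phi_q$ is the limiting ratio of the worst V-cycle factor to the worst two-grid factor. In the table, both this ratio and the gap $\lambda_2-\mu^2$ shrink as $q$ grows. In this sense, coarsening by three or four reduces the penalty for using a V-cycle.

This agrees qualitatively with the CJR measurements in [8, Table 1]. There the V- and W-cycle rates almost coincide for $\nu=1$. For $\nu=2,3$ the V-cycle is visibly slower only when $q=2$. Those measurements are average residual reductions over finitely many iterations, so they should not be read as spectral radii.

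## 5. Conclusions

We have reduced the Fourier analysis of a V-cycle of any depth to a recursion on symbols of fixed size. For the Dirichlet Poisson problem on the cube, with Jacobi relaxation and $\omega\le\omega_*$, the prediction $\mu^\nu$ is the exact mesh-independent V-cycle factor if and only if $\nu=1$. This holds for every $d\ge2$ and $q\ge2$. For CJR applied to the unconstrained control problem, we obtained the one-step rate when $h_0^4\ll\alpha$, and the sharp worst-case rate over all $\alpha$ as $\nu\to\infty$.

We have not proved that $\rho(E_J)\le\mu$ for one CJR step without a condition on the coarsest grid. Theorem 3.2 applies to exact BSR, but we have not derived its convergence factor from the matrix recursion. These two questions remain open, as does the extension to non-integer coarsening factors [16].

## Appendix A. Proof of inequality (3.11)

Let $x_i$ denote the coordinates of the low child $\theta_0$, and $X_i$ those of a general child $\theta$. In this appendix, $\zeta$ without an argument means $\zeta(\theta_0)$, which is less than $\xi$. We put

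$$
t=\zeta/\xi,\qquad \varepsilon=\tau(\theta_0)-\zeta\ge0,\qquad x\oplus y=x+y-xy .
$$

Thus $\zeta=x_1\oplus\dots\oplus x_d$.

**Step 1: functions of one variable.** For $0<x<\xi$, let $\sum_X$ run over the $q-1$ roots $X>\xi$ of $T(X)=T(x)$. Define

$$
u(x)=\sum_X\frac xX,\qquad v(x)=\sum_X\frac{x^2}{X^2},\qquad N(X)=\frac{\xi X(1-mX)}{X-\xi},\qquad K(x)=\mu-(\xi-x)\frac{u(x)}x .
$$

By (3.2), $u=1/F-1$ and $\sum_X(X-\xi)^{-1}=(\xi-x)^{-1}$. We also have $0<N(X)/X^2=\mu/(X-\xi)-1/X$ and $X^2\ge4\xi(X-\xi)$. Therefore

$$
\sum_X\frac{x^2}{X^2}N(X)=\frac{x^2K(x)}{\xi-x},\qquad v(x)\le\min\Big\{u(x),\ \frac{x^2}{4\xi(\xi-x)}\Big\}. \tag{A.1}
$$

Write $1/F(x)=\sum_{n\ge0}a_n(x/\xi)^n$. By (3.1), $a_n$ is the complete homogeneous symmetric polynomial of degree $n$ in the positive numbers $\xi/\sin^2(j\pi/q)$. Hence $a_{n+1}\le a_1a_n$, where $a_1=\kappa\xi<\pi^2/12<1$. It follows that

$$
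K(x)=\mu-a_1+\sum_{n\ge1}(a_n-a_{n+1})(x/\xi)^n
$$

is increasing.

Let $\bar\eta$ satisfy $\eta\le\bar\eta\le1-a_1$. From $a_n\le a_1^n$ and $(1-a_1t)^{-1}\ge\max\{1,4a_1t\}$, we get

$$
K(\zeta)\ge1-\bar\eta-\frac{a_1(1-t)}{1-a_1t}=\frac{1-\bar\eta-a_1+\bar\eta a_1t}{1-a_1t}\ge a_1(4-4a_1-3\bar\eta)\,t .
$$

Recall that $\eta\le2\xi/(2+\xi)$. For $q=2$ we take $(a_1,\bar\eta)=(1/2,2/5)$, and for $q=3$ we take $(2/3,2/9)$. For $q\ge4$ we take $\bar\eta=\xi<0.147$. In that case $a_1\ge2/3$, since $a_1$ increases with $q$, and $4a_1+3\xi=\frac43q^2\xi+\frac53\xi<3.54$. This gives

$$
K(\zeta)\ge0.4\,t\quad(q=2),\qquad K(\zeta)\ge0.3\,t\quad(q\ge3). \tag{A.2}
$$

**Step 2: reduction.** Multiply (3.11) by $\eta\tau(\phi)/(q^2F_{\theta_0}^2)$. By (3.4), (3.9) and $F_\theta/F_{\theta_0}=\prod_ix_i/X_i$, it becomes

$$
\frac{\zeta(\phi)}{q^2F_{\theta_0}^2}+\Sigma\le\frac{\xi\zeta s_0}{\xi-\zeta},\qquad
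\Sigma={\sum}'V(\theta)\prod_i\frac{x_i^2}{X_i^2}, \tag{A.3}
$$

where $V(\theta)=\eta\tau(\theta)g^+(\theta)$. By (3.9),

$$
V(\theta)=\frac{\xi\,s(\theta)\zeta(\theta)}{\zeta(\theta)-\xi}\ \text{ if }s(\theta)\ge0,\qquad
V(\theta)\le\frac{\xi\,\tau(\theta)|s(\theta)|}{d-\tau(\theta)}\ \text{ if }s(\theta)<0. \tag{A.4}
$$

If $x\oplus y\le a\le1$, then $(1-x/a)(1-y/a)\ge1-(x\oplus y)/a\ge0$. Applying this to each factor in (3.1) yields

$$
F_{\theta_0}\ge F(\zeta),\qquad \zeta(\phi)=1-\prod_i(1-T(x_i))\le T(\zeta). \tag{A.5}
$$

So the first term of (A.3) is at most $\zeta/F(\zeta)=\zeta+\zeta u(\zeta)$. Since $s_0=1-m\zeta-m\varepsilon$, the right side of (A.3) equals $\zeta+(\mu\zeta^2-\eta\zeta\varepsilon)/(\xi-\zeta)$. It therefore suffices to prove

$$
(\xi-\zeta)\Sigma\le\zeta^2K(\zeta)-\eta\zeta\varepsilon. \tag{A.6}
$$

We need two more facts about $\oplus$. Put $\zeta_0=0$, $\zeta_l=x_1\oplus\dots\oplus x_l$ and $\varepsilon_l=\zeta_{l-1}x_l$. Then

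$$
\varepsilon=\sum_l\varepsilon_l,\qquad \zeta_l^2-\zeta_{l-1}^2-x_l^2=\varepsilon_l(2-2\zeta_l-\varepsilon_l).
$$

From $2\sqrt{\varepsilon_l}-\varepsilon_l\le\zeta_l\le1/2$ we get $\varepsilon_l<0.1$. Moreover, $\zeta_l=\sum_{i\le l}x_i(1-\zeta_{i-1})\ge(1-\zeta)\sum_{i\le l}x_i$. Hence

$$
\sum_ix_i^2\le\zeta^2-(1.9-2\zeta)\varepsilon,\qquad \sum_{i<l}x_ix_l\le\frac\varepsilon{1-\zeta},\qquad \tau(\theta_0)\le\frac{\zeta}{1-\zeta}. \tag{A.7}
$$

Now split $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_2$ collects the children that have $s<0$ and at least two high coordinates.

**Step 3: the sum $\Sigma_1$.** Let $\theta$ contribute to $\Sigma_1$, and let $X_i$ be a high coordinate of $\theta$. We claim that

$$
V(\theta)\le N(X_i)\prod_{l:\ X_l\text{ low}}(1+x_l). \tag{A.8}
$$

If $s(\theta)\ge0$, this follows from (A.4), because $s(\theta)\le1-mX_i$ and $\zeta(\theta)\ge X_i$.

If $s(\theta)<0$, then $X_i$ is the only high coordinate. Since $\tau(\theta_0)\le-\log(1-\zeta)$ and $\xi\le1/2$,

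$$
\frac{d+\xi}2\le\frac1m<\tau(\theta)<1-\log(1-\xi)\le\frac{3+\xi}2 .
$$

This forces $d=2$. Let $x$ be the low coordinate of $\theta$. We have $mx\le m\xi\le2(1-m)\le2(1-mX_i)$, so $|s(\theta)|=mx-(1-mX_i)\le1-mX_i$. Also

$$
\frac{\tau(\theta)}{2-\tau(\theta)}\le\frac{1+x}{1-\xi}\le(1+x)\frac{X_i}{X_i-\xi}.
$$

With (A.4), this proves (A.8).

Summing (A.8) and using (A.1), we obtain

$$
\Sigma_1\le\sum_i\frac{x_i^2K(x_i)}{\xi-x_i}\prod_{l\ne i}\big(1+x_l+v(x_l)\big).
$$

On $[0,\xi]$ the affine function $\xi-y+y/(4\xi)$ is at most $1/2$. Whenever $x\oplus y<\xi$, (A.1) therefore gives

$$
1+y+v(y)\le1+\frac y{2(\xi-y)}\le1+\frac{y(1-x)}{\xi-x\oplus y}=\frac{\xi-x}{\xi-x\oplus y}.
$$

Start from $x=x_i$ and adjoin the other coordinates one at a time. The bounds telescope, so the product over $l\ne i$ is at most $(\xi-x_i)/(\xi-\zeta)$. Since $K$ is increasing, (A.7) yields

$$
(\xi-\zeta)\Sigma_1\le K(\zeta)\sum_ix_i^2\le\zeta^2K(\zeta)-(1.9-2\zeta)K(\zeta)\,\varepsilon. \tag{A.9}
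$$

**Step 4: the sum $\Sigma_2$.** Let $\delta>0$ be the minimum of $d-\tau(\theta)$ over the children of $\phi$. Consider a child in $\Sigma_2$, and let $I$ be the set of indices of its high coordinates. Since $md\le2$ and low coordinates are less than $1/2$,

$$
d\,|s(\theta)|\le\sum_{i\in I}(2X_i-1)=\frac2{|I|-1}\sum_{\substack{i,l\in I\\ i<l}}(X_i+X_l-1)\le2\sum_{\substack{i,l\in I\\ i<l}}X_iX_l .
$$

Put $u_i=u(x_i)$ and $Q_{il}=\prod_{j\ne i,l}(1+u_j)\ge1$. Then (A.4) and $v\le u$ give

$$
\Sigma_2\le\frac{2\xi}\delta\sum_{i<l}x_ix_l\,u_iu_lQ_{il}.
$$

By (A.5), $(1+\sqrt{u_iu_l})^2Q_{il}\le\prod_j(1+u_j)\le1/F(\zeta)$. The function $F^{-1/2}$ is convex on $[0,\xi]$ by (3.1), and $F(\xi)^{-1/2}=q\sqrt\xi$. Therefore

$$
u_iu_lQ_{il}\le\big(F(\zeta)^{-1/2}-1\big)^2\le c_q t^2,\qquad c_q=(q\sqrt\xi-1)^2 .
$$

Here $c_2<0.172$, and $c_q\le(\pi/2-1)^2<1/3$ for all $q$. With (A.7), we obtain

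$$
(\xi-\zeta)\Sigma_2\le W\varepsilon,\qquad W=\frac{2c_q\,\xi^2t^2(1-t)}{\delta(1-\zeta)}. \tag{A.10}
$$

We now bound $\delta$ from below.

* If $q$ is even, then $T(1-X)=T(X)$. So $1-X_i$ is a root of $T=b_i$, and it is at least the smallest root $x_i$. Thus $\delta\ge\tau(\theta_0)\ge\xi t$.
* If $q$ is odd, the largest angle of a child in direction $i$ is $\pi-(\pi-\phi_i)/q$. So
$$1-X_i\ge\sin^2\frac{\pi-\phi_i}{2q}\ge\big(\sqrt\xi-\sqrt{x_i}\big)^2\ge\frac\xi3-\frac{x_i}2 .$$
Since $\xi\le1/4$, (A.7) gives $x_1+x_2\le4\zeta/3$. Adding the bounds for $i=1,2$, we get $\delta\ge\frac23\xi(1-t)$.

**Step 5: conclusion.** By (A.9) and (A.10), inequality (A.6) holds if

$$
W\le(1.9-2\zeta)K(\zeta)-\eta\zeta. \tag{A.11}
$$

Let $q=2$. Then $\zeta=t/2$ and $\eta\le0.4$, so by (A.2) the right side is at least $t(0.56-0.4t)$. On the other hand, $W\le2c_2t(1-t)\le0.35\,t(1-t)$, which is smaller.

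Let $q\ge3$. Then $\eta\le\xi\le1/4$, so the right side is at least $1.4\cdot0.3\,t-t/16>0.35\,t$. On the other hand, $W\le2t/9$ for even $q$, and $W\le t^2/3$ for odd $q$.

Thus (A.11) holds for every $q\ge2$, and (3.11) follows. ∎

## References

[1] A. Borzì, K. Kunisch and D. Y. Kwak, *Accuracy and convergence properties of the finite difference multigrid solution of an optimal control optimality system*, SIAM J. Control Optim., 41 (2002), pp. 1477–1497.

[2] D. Braess and W. Hackbusch, *A new convergence proof for the multigrid method including the V-cycle*, SIAM J. Numer. Anal., 20 (1983), pp. 967–975.

[3] J. H. Bramble, J. E. Pasciak and J. Xu, *The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms*, Math. Comp., 56 (1991), pp. 1–34.

[4] A. Brandt, *Multi-level adaptive solutions to boundary-value problems*, Math. Comp., 31 (1977), pp. 333–390.

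[5] S. Cools and W. Vanroose, *Local Fourier analysis of the complex shifted Laplacian preconditioner for Helmholtz problems*, arXiv:1112.5346.

[6] M. Fukushima and T. Shima, *On a spectral analysis for the Sierpinski gasket*, Potential Anal., 1 (1992), pp. 1–35.

[7] G. H. Golub, *Some modified matrix eigenvalue problems*, SIAM Rev., 15 (1973), pp. 318–334.

[8] Y. He and J. Liu, *Smoothing analysis of two robust multigrid methods for elliptic optimal control problems*, arXiv:2203.13066.

[9] W. B. Jones and W. J. Thron, *Continued Fractions: Analytic Theory and Applications*, Addison-Wesley, 1980.

[10] J. Lottes, *Optimal polynomial smoothers for multigrid V-cycles*, arXiv:2202.08830.

[11] S. F. McCormick, *Multigrid methods for variational problems: general theory for the V-cycle*, SIAM J. Numer. Anal., 22 (1985), pp. 634–643.

[12] R. Nabben and L. Rooch, *Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods*, arXiv:2604.21815.

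[13] A. Napov and Y. Notay, *Comparison of bounds for V-cycle multigrid*, Appl. Numer. Math., 60 (2010), pp. 176–192.

[14] A. Napov and Y. Notay, *When does two-grid optimality carry over to the V-cycle?*, Numer. Linear Algebra Appl., 17 (2010), pp. 273–290.

[15] A. Napov and Y. Notay, *Smoothing factor, order of prolongation and actual multigrid convergence*, Numer. Math., 118 (2011), pp. 457–483.

[16] K. Liu and W. D. Henshaw, *Multigrid with nonstandard coarsening*, arXiv:2008.03885.

[17] C. Rodrigo, F. J. Gaspar and L. T. Zikatanov, *On the validity of the local Fourier analysis*, arXiv:1710.00408.

[18] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, 1990.

[19] K. Stüben and U. Trottenberg, *Multigrid methods: fundamental algorithms, model problem analysis and applications*, in Multigrid Methods, Lecture Notes in Math. 960, Springer, 1982, pp. 1–176.

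[20] S. Takacs and W. Zulehner, *Convergence analysis of multigrid methods with collective point smoothers for optimal control problems*, Comput. Vis. Sci., 14 (2011), pp. 131–141.

[21] U. Trottenberg, C. W. Oosterlee and A. Schüller, *Multigrid*, Academic Press, 2001.

[22] R. Wienands and W. Joppich, *Practical Fourier Analysis for Multigrid Methods*, Chapman & Hall/CRC, 2005.

[23] R. Wienands and C. W. Oosterlee, *On three-grid Fourier analysis for multigrid*, SIAM J. Sci. Comput., 23 (2001), pp. 651–671.

[24] I. Yavneh, *Coarse-grid correction for nonelliptic and singular perturbation problems*, SIAM J. Sci. Comput., 19 (1998), pp. 1682–1699.
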